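\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\title{\bf The optimal semi-log-convexity constant of ${\rm M}/{\rm M}/\infty$ queues: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\B{\mathcal{B}}
\def\M{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
We show that the semi-log-convexity inequality for ${\rm M}/{\rm M}/\infty$ queues stated by H. Chen and H. Li [arXiv:2504.18801, Theorem 1.1] is false in general: it holds up to an explicit time and fails at every later time. For all rates and all positive times, we find the best constant that is uniform in the function and the starting point. It agrees with theirs up to that time and, like theirs, gives a lower bound tending to zero as time tends to infinity. The proof consists of one identity for Poisson weights and one application of the Cauchy--Schwarz inequality.
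\end{abstract}

\section{Introduction and main results}
Write $\Z_+=\{0,1,2,\dots\}$ and $\N=\{1,2,\dots\}$. The ${\rm M}/{\rm M}/\infty$ queue with arrival rate $\lambda>0$ and service rate $\mu>0$ is the Markov chain $(X_t)_{t\ge0}$ on $\Z_+$ generated by
\[
\M f(n)=\lambda[f(n+1)-f(n)]+n\mu[f(n-1)-f(n)],\quad n\in\Z_+,
\]
the second term being absent when $n=0$. Its semigroup is $A_tf(n)=\E[f(X_t)\mid X_0=n]$. For $t>0$ we put
\[
\rho=\frac{\lambda}{\mu},\qquad p=e^{-\mu t},\qquad
a=\frac{\rho(1-p)^2}{p}=2\rho\,[\cosh(\mu t)-1].
\]
The parameter $a$ increases from $0$ to $\infty$ with $t$. We denote by $\pi_b(k)=e^{-b}b^k/k!$ the Poisson law of mean $b$, with $\pi_b(k)=0$ for $k<0$. The law $\pi_\rho$ is stationary for the queue.

Semi-log-convexity of $A_t$ means a lower bound on $\Delta_{\rm d}[\log A_tf]$ that is uniform over non-zero functions $f:\Z_+\to[0,\infty)$, where
\[
\Delta_{\rm d}h(n)=h(n+1)+h(n-1)-2h(n),\quad n\in\N.
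\]
Such bounds are always understood at those $n$ for which the three values of $A_tf$ involved are finite. By stationarity, this is no restriction if $f$ is $\pi_\rho$-integrable. Gozlan, Li, Madiman, Roberto and Samson \cite[Proposition 3.1]{GLMRS} obtained
\begin{equation}\label{kappa}
\Delta_{\rm d}[\log A_tf](n)\ge\log\left[\kappa\left(1-\frac{p^2}{[p+\rho(1-p)^2]^2}\right)\right]
=\log\left[\kappa\left(1-\frac1{(a+1)^2}\right)\right]
\end{equation}
with $\kappa=1/12$. This bound does not tend to $0$ as $t\to\infty$, and they left the problem of improving it \cite[Remark 3.2]{GLMRS}. The main theorem of Chen and Li \cite[Theorem 1.1]{CL} asserts that \eqref{kappa} holds with $\kappa=1$ for all $\lambda,\mu,t>0$.

Estimates of this kind come from the study of Talagrand's convolution conjecture \cite{Tala}. Their Ornstein--Uhlenbeck counterpart is an ingredient in the solution of the Gaussian case by Eldan and Lee \cite{EL} and Lehec \cite{Lehec}. For the Boolean cube, see the recent preprint \cite{LGF}.

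\emph{The theorem of Chen and Li is false as stated, so it cannot be proved in full.} Take $\lambda=4$, $\mu=1$, $t=\log2$ and $f=\mathbf 1_{\{2\}}$. Then $p=1/2$ and $a=2$. Given $X_0=n$, the variable $X_t$ is distributed as the number of heads in $n$ fair coin tosses plus an independent Poisson variable of mean $2$; see \eqref{mehler}. The weights of $\pi_2$ at $0,1,2$ are $e^{-2},2e^{-2},2e^{-2}$, so
\[
A_tf(0)=2e^{-2},\qquad A_tf(1)=\frac{2+2}{2}\,e^{-2},\qquad A_tf(2)=\frac{2+2\cdot2+1}{4}\,e^{-2}.
\]
It follows that
\[
\Delta_{\rm d}[\log A_tf](1)=\log\frac78<\log\frac89=\log\left(1-\frac1{(a+1)^2}\right).
\]

The correct constant is
\[
C(a)=\min_{k\in\Z_+}\left(1-\frac{k}{(a+k)^2}\right),
\]
and the one proposed in \cite{CL} is the term $k=1$. The minimum is attained and positive, because $k/(a+k)^2$ lies in $[0,1)$ and tends to $0$ as $k\to\infty$.

\begin{theorem}\label{main}
Let $\lambda,\mu,t>0$, and let $f:\Z_+\to[0,\infty)$ be non-zero. Then, with values in $(0,\infty]$,
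\begin{equation}\label{main-1}
A_tf(n+1)\,A_tf(n-1)\ge C(a)\,[A_tf(n)]^2,\quad n\in\N.
\end{equation}
In particular, $\Delta_{\rm d}[\log A_tf](n)\ge\log C(a)$ whenever the three values are finite. The constant is optimal for each $\lambda,\mu,t$: equality holds for $n=1$ and $f=\mathbf 1_{\{k\}}$, where $k$ attains the minimum defining $C(a)$.
\end{theorem}

The theorem yields the assertion of \cite{CL} for every choice of $\lambda,\mu,t$ for which that assertion is true. It also determines the best universal factor in \eqref{kappa}.

\begin{corollary}\label{cor}
{\rm(1)} Fix $\lambda,\mu,t>0$. Inequality \eqref{kappa} holds with $\kappa=1$ for all non-zero $f\ge0$ and all $n\in\N$ if and only if $a\le\sqrt2$, that is,
\[
t\le\frac1\mu\operatorname{arcosh}\left(1+\frac1{\sqrt2\,\rho}\right).
\]

{\rm(2)} The largest $\kappa$ for which \eqref{kappa} holds for all $\lambda,\mu,t>0$, all non-zero $f\ge0$ and all $n\in\N$ is $125/128$.
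\end{corollary}

\begin{remark}
Since $(a+k)^2\ge4ak$, we have
\begin{equation}\label{amgm}
C(a)\ge1-\frac1{4a},\quad\text{with equality if }a\in\N.
\end{equation}
Hence $\log C(a)\to0$ as $t\to\infty$, so Theorem \ref{main} is also sharp in the sense of \cite[Remark 1.2]{CL}. Combining \eqref{amgm} with the choice $k=\lceil a\rceil$ gives the exact rate $\log C(a)\sim-e^{-\mu t}/(4\rho)$. The bound stated in \cite{CL} would have given $-e^{-2\mu t}/\rho^2$.
\end{remark}

Two ingredients of our proof already appear in \cite{GLMRS,CL}: the Mehler formula, and the fact that positive combinations preserve semi-log-convexity. As in \cite{CL}, we get the latter from the Cauchy--Schwarz inequality. The simplification is to absorb $n-1$ of the initial customers into the function $f$. This leaves only the starting points $0,1,2$, for which the transition probabilities satisfy an exact identity. The reversibility, the induction and the case distinctions used in \cite{CL} are not needed.

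\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}
Fix $t>0$, and set $q=1-p$ and $b=\rho q$, so that $a=bq/p$. Let $\B(n,p)$ be the binomial law, and write $P_n(k)=\mathbb P(X_t=k\mid X_0=n)$. The only fact we use about the queue is the classical Mehler formula \cite[equation (3), p.~321]{Chafai}:
\begin{equation}\label{mehler}
P_n=\B(n,p)*\pi_b,\quad n\in\Z_+.
\end{equation}
In words, each initial customer is still present at time $t$ with probability $p$, independently of the others, and the number of later arrivals still present is an independent Poisson variable of mean $b$. In particular, $P_n(k)\ge q^n\pi_b(k)>0$, so $A_tf>0$ for every non-zero $f\ge0$.

\begin{lemma}\label{lem}
For every $k\in\Z_+$,
\begin{equation}\label{identity}
P_0(k)P_2(k)=\left(1-\frac{k}{(a+k)^2}\right)P_1(k)^2.
\end{equation}
\end{lemma}

\begin{remark}
Up to reversibility, these three probabilities are computed in step (3)(i) of the proof of \cite[Lemma 2.1]{CL}, and this is where that proof breaks down. Its inequality (2.11) is equivalent to $(m-1)(m-a^2)\ge0$. The induction there checks $m=0,1$ and passes from $m-1$ to $m$ for $m>2$. The remaining case $m=2$ is exactly the condition $a\le\sqrt2$.
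\end{remark}

\begin{proof}[Proof of Lemma \ref{lem}]
We have $\pi_b(k-1)=\frac kb\pi_b(k)$ and $\pi_b(k-2)=\frac{k(k-1)}{b^2}\pi_b(k)$. Since $q=pa/b$, formula \eqref{mehler} gives $P_0(k)=\pi_b(k)$ and
\begin{align*}
P_1(k)&=q\pi_b(k)+p\pi_b(k-1)=\frac pb\,(a+k)\,\pi_b(k),\\
P_2(k)&=q^2\pi_b(k)+2pq\pi_b(k-1)+p^2\pi_b(k-2)=\frac{p^2}{b^2}\,[(a+k)^2-k]\,\pi_b(k).
\end{align*}
These three expressions imply \eqref{identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $n\in\N$, let $Y$ have law $\B(n-1,p)$, and put $g(k)=\E f(k+Y)\ge0$. By \eqref{mehler}, $P_{n-1+i}=\B(n-1,p)*P_i$, and therefore
\[
A_tf(n-1+i)=\sum_{k\ge0}g(k)P_i(k),\quad i=0,1,2.
\]
The Cauchy--Schwarz inequality and \eqref{identity} now give
\[
A_tf(n-1)\,A_tf(n+1)\ge\Big(\sum_{k\ge0}g(k)\sqrt{P_0(k)P_2(k)}\Big)^2\ge C(a)\,[A_tf(n)]^2.
\]
All terms are non-negative, so this remains valid if a series diverges. Finally, $A_t\mathbf 1_{\{k\}}(i)=P_i(k)$, so the statement on equality is \eqref{identity} itself.
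\end{proof}

It remains to compare $C(a)$ with the constant in \eqref{kappa}.

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{main}, inequality \eqref{kappa} holds for all $f$ and $n$ if and only if
\begin{equation}\label{compare}
C(a)\ge\kappa\left(1-\frac1{(a+1)^2}\right).
\end{equation}

(1) For $\kappa=1$, condition \eqref{compare} says that
\[
\frac1{(a+1)^2}-\frac{k}{(a+k)^2}=\frac{(k-1)(k-a^2)}{(a+1)^2(a+k)^2}
\]
is non-negative for all $k\in\Z_+$. This is automatic for $k=0,1$, and it holds for all $k\ge2$ exactly when $a^2\le2$.

(2) Let $\kappa=125/128$. If $a\le\sqrt2$, then \eqref{compare} follows from (1). If $a>\sqrt2$, it follows from \eqref{amgm} and
\[
1-\frac1{4a}-\frac{125}{128}\left(1-\frac1{(a+1)^2}\right)=\frac{(a-4)^2(3a-2)}{128\,a(a+1)^2}\ge0.
\]
At $a=4$ both sides of \eqref{compare} equal $15/16$, so no larger $\kappa$ is possible.
\end{proof}

\begin{remark}
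The statement of \cite{CL} cannot be saved by excluding $n=1$. For $k\in\N$, choose $t$ so that $a=k$, and let $f=\mathbf 1_{\{k\}}$. For each fixed $n\in\Z_+$, formula \eqref{mehler} gives, as $k\to\infty$,
\[
A_tf(n)=q^n\pi_b(k)\sum_{j=0}^n\binom nj\prod_{i=0}^{j-1}\Big(1-\frac ik\Big)
=(2q)^n\pi_b(k)\Big[1-\frac{n(n-1)}{8k}+O(k^{-2})\Big],
\]
where we used $\sum_j\binom nj\binom j2=2^{n-2}\binom n2$. Hence $\Delta_{\rm d}[\log A_tf](n)=-1/(4k)+O(k^{-2})$ for each fixed $n\in\N$. The right-hand side of \eqref{kappa} with $\kappa=1$ is $O(k^{-2})$, so that inequality fails at any given $n$ once $k$ is large enough.
\end{remark}

\end{document}
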